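\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{clm}[theorem]{Claim}
\newtheorem{obs}{Observation}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kt}{\mathtt{KT}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\score}{\mathtt{score}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ptks}{\textsc{Partial Target-Kemeny Score}}

\title{Possible Kemeny Score with a Partial Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Possible Kemeny Score problem, every voter ranks a subset of the candidates, and the ballots must be completed so that their total Kendall tau distance from a target ranking is small. Jain and Thakur [arXiv 2026] solved it in polynomial time when the target is a given complete ranking. We ask what happens when the target also ranks only a subset, possibly empty, and is completed together with the ballots. We show that this problem is solvable in polynomial time for one ballot and is {\sf NP}-complete for two, although ordinary Kemeny aggregation becomes hard only at three. With an empty target, two ballots remain tractable. We then give a deterministic polynomial-time approximation scheme for every fixed number of ballots, with no restriction on the subsets that the ballots and the target rank. For an unbounded number of ballots, the scheme takes polynomial time if the ballots are complete, and quasi-polynomial time if each candidate outside the target appears on a constant fraction of them. Without these conditions, the problem contains Minimum Linear Arrangement.
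\end{abstract}

\section{Introduction}
Rank aggregation turns several rankings of the same candidates into one. Kemeny's rule~\cite{kemeny} selects a ranking with the least total \emph{Kendall tau distance} from the ballots, where the distance $\kt(\pi,\pi')$ counts the pairs that $\pi$ and $\pi'$ order differently. Finding such a ranking is trivial for two ballots. It is {\sf NP}-hard for four~\cite{dwork} and, by recent results of Peters~\cite{peters} and Madarasi~\cite{madarasi}, for three. Kenyon-Mathieu and Schudy~\cite{ks} gave a polynomial-time approximation scheme (PTAS).

Voters often rank only the candidates they know. In their study of bribery, Jain and Thakur~\cite{jt} considered an agent who may fill in such ballots. In their \textsc{Possible Kemeny Score} problem, the agent has a complete target ranking $X$ and inserts the missing candidates into the ballots so as to bring them close to $X$. They showed that a greedy algorithm is optimal.

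This model treats the voters and the agent differently: the voters may have no opinion about a candidate, but the agent must have one. An agent may well care about the order of some candidates and accept any placement of the others. In this paper, we ask how the problem changes when the target is partial in the same sense as the ballots.

\paragraph{\bf Complete Target vs Partial Target.} Against a complete target, every missing candidate can be given its individually best position. When both sides have missing candidates, the choices interact.

\begin{example}
Let $X=c\prec a\prec d$, and let the only ballot be $R=d\prec b\prec c$. Against $c$ and $d$, the best positions for $b$ in $X$ are the two ends, and the same holds for $a$ in $R$. Putting both at the front gives $bcad$ and $adbc$, at distance $4$. Putting $b$ at the front and $a$ at the back gives $bcad$ and $dbca$, at distance $3$, which is optimal.
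\end{example}

A \emph{partial ranking} is a linear order on a subset of the candidates. An \emph{extension} of it is a ranking of all the candidates that preserves this order. Our problem is the following.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\ptks\par\smallskip
\textbf{Input:} a set $\C$ of $m$ candidates, partial rankings $\R=(R_1,\ldots,R_n)$ (the ballots), a partial ranking $X$ (the target), and an integer $k$.\par
\textbf{Question:} Are there extensions $Y$ of $X$ and $R_i'$ of each $R_i$ with $\sum_i\kt(Y,R_i')\le k$?
\end{minipage}}
\end{center}

We write $\opt$ for the least possible sum. If $X$ is empty, then $\opt$ is the least Kemeny score of a complete profile consistent with the ballots. An instance is \emph{$\alpha$-dense} if every candidate missing from $X$ appears on at least $\alpha n$ ballots. For $\alpha\le1/2$, this allows many pairs of candidates that no ballot compares.

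Table~\ref{tab:summary} lists our results. They classify the exact problem as polynomial or {\sf NP}-complete for every fixed number of ballots, and give a PTAS in each of the hard cases.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Ballots} & {\bf Complete target} & {\bf Empty target} & {\bf Partial target}\\
\hline
$n=1$ & P~\cite{jt} & trivial & P [Theorem~\ref{thm:exact}]\\
$n=2$ & P~\cite{jt} & P [Theorem~\ref{thm:exact}] & {\sf NP}-complete [Theorem~\ref{thm:hard}]\\
$n\ge3$ & P~\cite{jt} & {\sf NP}-complete~\cite{madarasi,peters} & {\sf NP}-complete~\cite{madarasi,peters}\\
\hline
any fixed $n$ & P~\cite{jt} & PTAS [Theorem~\ref{thm:ptas}] & PTAS [Theorem~\ref{thm:ptas}]\\
complete & trivial & PTAS~\cite{ks} & PTAS [Theorem~\ref{thm:ptas}]\\
$\alpha$-dense, $\alpha>0$ fixed & P~\cite{jt} & QPTAS [Theorem~\ref{thm:ptas}] & QPTAS [Theorem~\ref{thm:ptas}]\\
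unrestricted & P~\cite{jt} & no PTAS$^*$ [Theorem~\ref{thm:mla}] & no PTAS$^*$ [Theorem~\ref{thm:mla}]\\
\hline
\end{tabular}
\caption{Exact complexity (top) and approximability (bottom). A QPTAS is a quasi-polynomial-time approximation scheme. The starred entries use the complexity assumption in Theorem~\ref{thm:mla}.}
\label{tab:summary}
\end{table}

\paragraph{\bf Related Work.} The least distance between extensions of two partial orders is called the nearest neighbor Kendall tau distance. Brandenburg, Glei{\ss}ner, and Hofmeier~\cite{bgh} studied it and the associated aggregation problem. Computing it is {\sf NP}-hard for a complete ranking and a general partial order~\cite{bgh}, and even for a complete ranking and a disjoint union of chains~\cite{bg}. Each of our partial orders is one chain together with isolated candidates.

Other treatments of incomplete ballots lead to different objectives. Dwork et al.~\cite{dwork} count only the pairs that a ballot ranks. Mathieu and Mauras~\cite{mm} give approximation schemes for top-lists, in which the missing candidates come last. For complete ballots with a prescribed partial order on the output, van Zuylen and Williamson~\cite{vzw} give constant-factor approximations; see also~\cite{ph}. We know of no earlier approximation scheme for our objective with incomplete ballots.

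Several of our tools are borrowed. Lemma~\ref{lem:prefix} is a closed form for the optimum computed in~\cite{jt}, and dynamic programming over prefixes is standard for Kemeny's rule~\cite{betzler}. Our reduction lays out clauses in the manner of de Berg and Khosravi~\cite{dbk}. The plan of cutting a ranking into blocks and approximating each block additively is that of~\cite{ks}. We also use median positions~\cite{dwork}, the footrule inequality of Diaconis and Graham~\cite{dg}, and the energy-increment argument of Frieze and Kannan~\cite{fk}. The new difficulty is that good solutions need not be close to each other: two ballots on disjoint sets can be interleaved arbitrarily at no cost. So we cannot take the blocks from a first approximate solution. We show instead that the block boundaries can be defined by majority votes among prefixes of the ballots.

\paragraph{Road Map.} Section~\ref{sec:exact} expresses the score through prefixes and derives the exact algorithms. Section~\ref{sec:hard} proves hardness for two ballots. Section~\ref{sec:ptas} contains the approximation schemes, and Section~\ref{sec:conclusion} lists open questions.

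\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, $\sd$ for symmetric difference, and $\ind{\cdot}$ for the indicator of a condition. For a ranking $\pi$, we denote its $t$th candidate by $\pi(t)$ and the set of its first $t$ candidates by $\pi[t]$. The sets $\pi[t]$, $t\ge0$, are its \emph{prefixes}. We write $a\prec_\pi b$ if $a$ comes before $b$, and $\pi|_V$ for the restriction of $\pi$ to $V$. A \emph{disagreement} is a pair that two rankings order differently.

Let $C_R$ be the set of candidates ranked by $R$. We abbreviate $C_i=C_{R_i}$ and $C_0=C_X$. A set $S\subseteq\C$ is \emph{admissible} if $S\cap C_0$ is a prefix of $X$. For a complete ranking $Y$, let $d(Y,R)$ be the least value of $\kt(Y,R')$ over the extensions $R'$ of $R$, and let $\score(Y)=\sum_i d(Y,R_i)$. Thus $\opt$ is the least score of an extension of $X$.

\section{Partial Target-Kemeny Score with One Ballot}\label{sec:exact}
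In this section, we turn the problem into a shortest path problem. For a ballot $R$, a set $S\subseteq\C$, and a candidate $a\notin S$, define
\[
\delta_R(S)=\min_{0\le y\le|C_R|}\bigl|(S\cap C_R)\sd R[y]\bigr|,
\qquad
w_R(S,a)=\begin{cases}|\{b\in S\cap C_R: a\prec_R b\}|&\text{if }a\in C_R,\\ \delta_R(S)&\text{otherwise.}\end{cases}
\]
Both quantities depend on $S$ only through $S\cap C_R$, and $|\delta_R(S)-\delta_R(S')|\le|S\sd S'|$.

\begin{lemma}\label{lem:prefix}
For every complete ranking $Y$, we have $d(Y,R)=\sum_{t=1}^m w_R(Y[t-1],Y(t))$. This distance is attained by an extension of $R$ that agrees with $Y$ over $\C\setminus C_R$.
\end{lemma}
\begin{proof}
Let $S_a$ be the set of predecessors of $a$ in $Y$, and let $g_S(y)=|(S\cap C_R)\sd R[y]|$. In any extension of $R$, the disagreements with $Y$ inside $C_R$ are counted by the terms with $Y(t)\in C_R$. A candidate $a\notin C_R$ that follows exactly $y$ members of $C_R$ has $g_{S_a}(y)\ge\delta_R(S_a)$ disagreements with them. So the sum is a lower bound.

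Let $y(S)$ be the smallest minimizer of $g_S$. The increment $g_S(y)-g_S(y-1)=1-2\cdot\ind{R(y)\in S}$ does not increase when $S$ grows. Hence, for $S\subseteq S'$ and $y<y(S)$,
\[
g_{S'}(y(S))-g_{S'}(y)\le g_S(y(S))-g_S(y)<0,
\]
and so $y(S')\ge y(S)$. Insert each $a\notin C_R$ after exactly $y(S_a)$ members of $C_R$, breaking ties by $Y$. The inserted candidates then appear in the order of $Y$, and the lower bound is attained.
\end{proof}

Moving a candidate outside $C_R$ changes only its own term in the sum. This gives the following.

\begin{obs}\label{obs:move}
Let $U\cap C_R=\emptyset$, and let $Y$ and $Y'$ agree over $\C\setminus U$. Then $d(Y',R)\le d(Y,R)+\sum_{a\in U}\delta_R(S'_a)$, where $S'_a$ is the set of predecessors of $a$ in $Y'$.
\end{obs}

In particular, a candidate ranked by neither the target nor any ballot can be placed last at no cost. \emph{From now on, we discard such candidates.}

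\begin{theorem}\label{thm:exact}
\ptks{} can be solved in time $\mathcal O(m^3)$ for one ballot, and also for two ballots and an empty target. For any number of ballots, it can be solved in time $2^{|\C\setminus C_0|}(mn)^{\mathcal O(1)}$.
\end{theorem}
\begin{proof}
Consider the acyclic digraph on the admissible sets with arcs $S\to S\cup\{a\}$ of length $\sum_i w_{R_i}(S,a)$. Its paths from $\emptyset$ to $\C$ correspond to the extensions of $X$. By Lemma~\ref{lem:prefix}, the length of a path is the score of its extension. There are at most $(m+1)2^{|\C\setminus C_0|}$ vertices, which proves the last statement.

Suppose that there is one ballot $R$, and let $(Y,R')$ be an optimal solution. Apply Lemma~\ref{lem:prefix} with $R'$ as the complete ranking and $X$ as the partial one. It lets us assume that $Y$ agrees with $R'$, and hence with $R$, over $\C\setminus C_0\subseteq C_R$. So we only need the unions of a prefix of $X$ and a prefix of $R|_{\C\setminus C_0}$. These span $\mathcal O(m^2)$ arcs, and each length is computed in time $\mathcal O(m)$.

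Finally, the triangle inequality gives $\min_Y(\kt(Y,R_1')+\kt(Y,R_2'))=\kt(R_1',R_2')$. So the instance with two ballots and an empty target has the same optimum as the instance with target $R_1$ and ballot $R_2$.
\end{proof}

\section{Partial Target-Kemeny Score with Two Ballots}\label{sec:hard}
In this section, we prove that a second ballot makes the problem hard. We first describe the problem we reduce from, and then a tool for controlling where candidates are inserted.

A \emph{laminar formula} over variables $z_1,z_2,\ldots$ is a set of clauses of three kinds: \emph{unit} clauses $z_j$, \emph{negative} clauses $\neg z_\ell\vee\neg z_r$, and \emph{positive} clauses $z_\ell\vee z_r$, where $\ell<r$. A negative or positive clause has the closed interval $[\ell,r]$. We require that the intervals of any two clauses of the same sign are nested or disjoint.

\begin{lemma}\label{lem:laminar}
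It is {\sf NP}-hard to decide whether a laminar formula has an assignment that violates at most a given number of clauses.
\end{lemma}
\begin{proof}
\textsc{Vertex Cover} is {\sf NP}-hard on planar graphs~\cite{gjs}. In polynomial time, a planar graph can be drawn without edge crossings so that its vertices lie on a line and each edge crosses the line at most once~\cite{ddlw,kw}. Replace each point where an edge crosses the line by two consecutive vertices. This subdivides the edge twice, which raises the vertex cover number by exactly one. So we may assume that every edge lies above or below the line.

Replace each vertex $p$ by four consecutive variables $p_1,p_2,p_3,p_4$, with the clauses
\[
p_2,\qquad \neg p_2\vee\neg p_3,\qquad \neg p_2\vee\neg p_4,\qquad p_1\vee p_3 .
\]
For an edge $pq$ with $p$ to the left of $q$, add $\neg p_2\vee\neg q_1$ if it lies above the line, and $p_4\vee q_3$ otherwise. On each side of the line, the edges do not cross, and the clauses arriving at a vertex end before the clauses leaving it begin. The intervals inside a vertex are nested in, or disjoint from, those of the same sign. Hence the formula is laminar.

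Given a vertex cover, assign $(0,0,1,1)$ to its vertices and $(1,1,0,0)$ to the others. Only the unit clauses of the cover are violated. Conversely, the four clauses of a vertex force the values $(1,1,0,0)$, and an edge between two vertices with these values has a violated clause. So the vertices with a violated clause, together with one endpoint for each violated edge clause, form a vertex cover.
\end{proof}

Next, we define \emph{placements}. Each of $X,R_1,R_2$ is given a finite ordered set of \emph{slots}, and we denote slots of the three rankings by $x,u,v$, respectively. There is a set $L$ of \emph{mobile} candidates, each ranked by at least one of the three rankings. Each ranking prescribes the order and the slots of the mobile candidates that it ranks. A placement gives every $e\in L$ a triple of slots $(x_e,u_e,v_e)$, and chooses rankings $Y,R_1',R_2'$ of $L$ that are sorted by the respective slots, subject to the prescriptions. For a function $\Phi$ on triples, its cost is
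\[
\kt(Y,R_1')+\kt(Y,R_2')+\sum_{e\in L}\Phi(x_e,u_e,v_e).
\]
For a matrix $F$, the \emph{slack} of the cell $(i,j)$ is $F(i+1,j)+F(i,j+1)-F(i,j)-F(i+1,j+1)$. The matrix is \emph{Monge} if all slacks are nonnegative.

\begin{lemma}\label{lem:field}
Let $\Phi(x,u,v)=2F_1(x,u)+2F_2(x,v)+g_1(u)+g_2(v)$, where all four functions take integer values, given in unary, and $F_1,F_2$ are Monge. In polynomial time, we can construct an instance of \ptks{} with two ballots, and an integer $\kappa$, such that $\opt$ equals $\kappa$ plus the least cost of a placement.
\end{lemma}
\begin{proof}
We add \emph{anchors}, which are candidates ranked by all three rankings. Their disagreements with each other are constant. Number the slots of each ranking consecutively. An anchor of type $(i,j,l)$ lies between slots $i$ and $i+1$ of $X$, slots $j$ and $j+1$ of $R_1$, and slots $l$ and $l+1$ of $R_2$. An entry $-\infty$ or $+\infty$ means before or after all slots. The number of disagreements between an anchor and a mobile candidate at $(x,u,v)$ is as follows.
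\[
\begin{array}{ll@{\qquad\quad}ll}
(+\infty,j,+\infty):&\ind{u>j}, & (-\infty,j,-\infty):&1-\ind{u>j},\\
(i,+\infty,+\infty):&2\cdot\ind{x>i}, & (i,-\infty,-\infty):&2-2\cdot\ind{x>i},\\
(i,j,+\infty):&\multicolumn{3}{l}{2\cdot\ind{x>i}+\ind{u>j}-2\cdot\ind{x>i}\ind{u>j}.}
\end{array}
\]
The same holds with the two ballots exchanged. A matrix with slacks $s_{ij}$ has the form $f(x)+g(u)-\sum_{i,j}s_{ij}\ind{x>i}\ind{u>j}$. So polynomially many anchors, say $W\ge1$, produce $\Phi$ up to an additive constant.

We must also prevent mobile candidates from being inserted outside the slots. Between slots $j$ and $j+1$ of $R_1$, add two \emph{barriers}: $W$ anchors of type $(+\infty,j,+\infty)$ before the original anchors there, and $W$ anchors of type $(-\infty,j,-\infty)$ after them. Do the same in $R_2$, and in $X$ with the types $(i,+\infty,+\infty)$ and $(i,-\infty,-\infty)$. Let $W'$ be the number of anchors so far. Finally, add two \emph{walls} of $2W'$ anchors each. In all three rankings, one wall comes immediately before the first slot and the other immediately after the last. For a candidate placed in slots, the barriers and walls contribute a constant.

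Now take arbitrary extensions. We move all mobile candidates into slots without changing their mutual order or increasing the distance. First, move every mobile candidate that lies outside the range of slots to the nearest end slot, in all three rankings at once. If a candidate was beyond an entire wall in some ranking, then it had at least $2W'$ disagreements with that wall, because it occupies a slot in another ranking. It loses these and gains at most $2W'$ others. Any other candidate passes only wall anchors, with which it ends up having no disagreement.

Second, consider one ranking at a time, and the candidates between two of its consecutive slots. Move those inside the first barrier back to the earlier slot, and the others forward to the later slot. In a ballot, each barrier anchor passed removes one disagreement, and each original anchor passed creates at most one. In the target, both numbers are doubled. A candidate that passes an original anchor also passes all $W$ anchors of the second barrier. So the distance does not increase.
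\end{proof}

\begin{theorem}\label{thm:hard}
\ptks{} is {\sf NP}-complete for every fixed number $n\ge2$ of ballots.
\end{theorem}
\begin{proof}
Membership in {\sf NP} is clear. An empty ballot costs nothing, so it suffices to treat $n=2$. Given a laminar formula, we construct a placement problem whose optimum is a computable constant plus twice the least number of violated clauses. The theorem then follows from Lemmas~\ref{lem:laminar} and~\ref{lem:field}.

\smallskip\noindent\textbf{Slots.} For each variable $z_j$, in order, every ranking has slots $j^-<j^0<j^+$, with \emph{values} $4j-1$, $4j$, $4j+1$. We call $j^-$ and $j^+$ \emph{wells}. A clause with interval $[\ell,r]$ has two private slots. Its \emph{left} slot lies between $\ell^-$ and $\ell^0$ and has value $4\ell-1$. Its \emph{right} slot lies between $r^0$ and $r^+$ and has value $4r+1$. A negative clause has its left slot in $R_1$ and its right slot in $R_2$; for a positive clause, the ballots are exchanged. Among the private slots between $j^0$ and the same well, those of longer intervals are farther from $j^0$.

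\smallskip\noindent\textbf{Mobile candidates.} Let $K$ be twice the number of clauses. \emph{Group} $j$ consists of a candidate $t_j$ ranked only by $X$, $K$ copies of a candidate $a_j$ ranked only by $R_1$, and $K$ copies of a candidate $b_j$ ranked only by $R_2$. Each has the prescribed slot $j^0$. Every negative or positive clause $c$ is also a candidate. It is ranked by both ballots, in its private slots $u_c$ and $v_c$, and not by $X$.

If the intervals of two clauses intersect, then the two ballots order these clauses differently. Indeed, for equal signs the intervals are nested, and the longer one has the earlier left slot and the later right slot. For opposite signs, each ballot puts the left slot of one clause before the right slot of the other. Note that a pair that $R_1'$ and $R_2'$ order differently costs exactly $1$. Any other pair costs $2$ if $Y$ opposes both ballots, and $0$ otherwise.

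\smallskip\noindent\textbf{Regular placements.} Let $h(x,u)$ be the absolute difference between the values of the slots $x$ and $u$, except that $h(j^0,j^0)=1$. This matrix is Monge, and the four cells around each entry $(j^0,j^0)$ have slack $1$. Put
\[
\Phi_0(x,u,v)=h(x,u)+h(x,v)+(\text{the number of slots among $x,u,v$ that are not wells}).
\]
Call a placement \emph{regular} if every candidate minimizes $\Phi_0$ subject to its prescribed slots. Every row or column of $h$ that does not belong to a well is a copy or an average of ones that do. So all freely chosen slots in a regular placement are wells, and the regular positions are exactly these:
\begin{itemize}
\item for $t_j$, any $u,v\in\{j^-,j^+\}$;
\item for a copy of $a_j$, $x=v\in\{j^-,j^+\}$, and for a copy of $b_j$, $x=u\in\{j^-,j^+\}$;
\item for a clause with interval $[\ell,r]$, any well $x$ with $\ell^-\le x\le r^+$.
\end{itemize}

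\noindent\textbf{The function $\Phi$.} For a clause $c$ with interval $[\ell,r]$, let
\[
\psi_c=\ind{x>\ell^-}\bigl(1-\ind{u>u_c}-\ind{v>v_c}\bigr)+\ind{x<r^+}\bigl(1-\ind{u<u_c}-\ind{v<v_c}\bigr),
\]
and let $\Psi=\sum_c\psi_c$. This is a sum of a Monge matrix in $(x,u)$ and a Monge matrix in $(x,v)$. On the regular positions of $c$, the function $\psi_c$ equals $1$ for $x\in\{\ell^-,r^+\}$ and $2$ otherwise. On the regular positions of another clause, it is constant. Indeed, both parentheses vanish if the intervals intersect, and all the indicators are constant if they do not.

Let $\beta$ be an integer combination, over all $j$, of the functions
\[
\ind{x=j^0}\ind{u>j^0},\quad \ind{x=j^0}\ind{v>j^0},\quad \ind{u=j^0}\ind{x>j^0},\quad \ind{v=j^0}\ind{x>j^0}.
\]
On regular positions, these indicate the two choices of $t_j$, the choice of a copy of $a_j$, and the choice of a copy of $b_j$. They vanish for all other candidates. So we can choose polynomially bounded coefficients with the following effect. For $a_j$ and $b_j$, the function $\Psi+\beta$ is constant on regular positions. For $t_j$, it is a constant plus $\ind{u=j^+}$ if $z_j$ is a unit clause, and a constant otherwise.

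Let $\theta_c=-\ind{u>u_c}-\ind{v<v_c}$ for a negative clause and $\theta_c=-\ind{u<u_c}-\ind{v>v_c}$ for a positive clause. We set
\[
\Phi=2(\Omega\,\Phi_0+\Psi+\beta)+\sum_c\theta_c .
\]
Here $\Omega$ is a polynomially bounded integer that exceeds both the sum of the absolute coefficients of $\beta$ and the total range of all placement costs other than $2\Omega\Phi_0$. Then every optimal placement is regular. The terms of $\beta$ have nonzero slack only in the cells around the entries $(j^0,j^0)$, so $\Phi$ has the form required by Lemma~\ref{lem:field}.

\begin{clm}\label{clm:cost}
Up to an additive constant, the cost of a regular placement is the sum of the following nonnegative terms:
\begin{enumerate}
\item $2$ for each unit clause $z_j$ with $u_{t_j}=j^+$;
\item the disagreements inside each group;
\item for each clause $c$ with interval $[\ell,r]$, a charge of $2$ if $x_c\notin\{\ell^-,r^+\}$, and a charge of $2$ for each member $e$ of group $\ell$ or $r$ such that $Y$ opposes both ballots on $\{c,e\}$.
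\end{enumerate}
\end{clm}
\begin{proof}
We have already evaluated $\Phi_0$, $\Psi$, and $\beta$. Pairs from different groups cost $0$. Two clauses cost $1$ if their intervals intersect, and $0$ otherwise. A clause $c$ and a member of a group $j\notin\{\ell,r\}$ cost $1$ if $\ell<j<r$, and $0$ otherwise. For each clause candidate, and for each member of such a group, $\theta_c$ is constant. Finally, for a member $e$ of group $\ell$ or $r$, the value of $\theta_c$ is $-2$ if the ballots order $\{c,e\}$ differently, and $-1$ otherwise. This cancels the cost $1$ of such a pair and leaves the stated charge.
\end{proof}

In the forward direction, take an assignment. If $z_j$ is true, let $(u_{t_j},v_{t_j})=(j^-,j^+)$, and put the copies of $b_j$ in $j^-$ and those of $a_j$ in $j^+$. All three rankings can then list the group in the same order: the copies of $b_j$, then $t_j$, then the copies of $a_j$. If $z_j$ is false, exchange $j^-$ and $j^+$, and use the order $a_j,t_j,b_j$.

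Put a clause $c$ last in the well $\ell^-$ of $Y$ if its left literal is true, and first in the well $r^+$ otherwise. Clauses sharing a well are ordered arbitrarily among themselves. The group at the other end of $c$ causes no charge, since $Y$ agrees with one ballot on these pairs. If the literal at the chosen end is true, then the ballots order $c$ and each member of that group differently, so there is again no charge. If $c$ is violated, then only $t_r$ is charged. Hence the sum in Claim~\ref{clm:cost} is twice the number of violated clauses.

In the reverse direction, take a regular placement. Suppose first that $t_j$ uses the same well in both ballots, for some $j$. Match the copies of $a_j$ and $b_j$ into $K$ pairs. A copy that uses this well has a disagreement with $t_j$. If both copies of a pair use the other well, then the ballots order them differently. So the sum in Claim~\ref{clm:cost} is at least $K$, which is at least twice the number of clauses violated by any assignment.

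Otherwise, set $z_j$ to true if and only if $(u_{t_j},v_{t_j})=(j^-,j^+)$. A violated unit clause costs $2$. If a clause $c$ with interval $[\ell,r]$ is violated, then both ballots have $t_\ell\prec c\prec t_r$. So $c$ is charged for $t_\ell$ if $x_c=\ell^-$, for $t_r$ if $x_c=r^+$, and for its position otherwise. The sum is again at least twice the number of violated clauses.
\end{proof}

\section{Approximating Partial Target-Kemeny Score}\label{sec:ptas}
In this section, we design the approximation schemes. The algorithm follows the shortest path computation of Theorem~\ref{thm:exact}, but it jumps between the members of a small family of sets. We first show how to fill in one jump with a small additive error. We then show which sets the family needs.

Let $A\subsetneq A'$ be admissible. A \emph{block order} is a ranking $\sigma$ of $A'\setminus A$ that agrees with $X$. Its \emph{length} is $\sum_i\sum_t w_{R_i}(A\cup\sigma[t-1],\sigma(t))$.

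\begin{lemma}\label{lem:block}
Let $\zeta>0$ and $N=|A'\setminus A|$. A block order whose length is at most $\zeta n(N-1)^2$ above the minimum can be found deterministically in time $(2n)^{g(\zeta)}m^{\mathcal O(1)}$, for some function $g$.
\end{lemma}
\begin{proof}
Let $V=A'\setminus A$ and $s=\lceil52/\zeta\rceil$. If $N<2s^4$, we try all orders. Otherwise, cut each $R_i|_V$ into consecutive \emph{buckets} $B_{i,1},\ldots,B_{i,s}$ of size at most $2N/s$, and let $B_{i,0}=V\setminus C_i$. For a labeling $f\colon V\to[s]$, let $T_i(f)$ be the table with entries $|B_{i,h}\cap f^{-1}(l)|$. We view labelings as $0/1$ vectors in $\mathbb R^{V\times[s]}$ and extend $T_i$ linearly. Let $\sigma^\star$ be an optimal block order, and let $f^\star$ cut it into $s$ consecutive pieces of size at most $2N/s$.

\begin{clm}\label{clm:table}
If $\sigma$ lists $V$ by nondecreasing $f$, then the contribution of $R_i$ to its length exceeds that for $\sigma^\star$ by at most $N\|T_i(f)-T_i(f^\star)\|_1+5N^2/s$.
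\end{clm}
\begin{proof}
By the definition of $w_{R_i}$, an adjacent swap changes the contribution by at most one. We can make the tables equal by relabeling at most $\|T_i(f)-T_i(f^\star)\|_1$ candidates, using at most $N$ swaps for each. After at most $N^2/s$ further swaps inside the pieces, $\sigma(t)$ and $\sigma^\star(t)$ lie in the same bucket for every $t$.

Now $\sigma[t]$ and $\sigma^\star[t]$ have equally many members in each bucket. A prefix of $R_i$ splits at most one bucket, so the corresponding terms $\delta_{R_i}$ differ by at most $4N/s$. For a ranked candidate in position $t$, the numbers of disagreements with earlier members of $V$ differ by at most $2N/s$. The number of disagreements between $V\cap C_i$ and $A\cap C_i$ does not depend on the order. So the remaining difference is at most $4N^2/s$.
\end{proof}

It remains to find a labeling with nearly the same tables as $f^\star$. Cut $X|_V$ into $s^2$ consecutive \emph{segments} of size at most $2N/s^2$. Since $f^\star$ is nondecreasing along $X$, it is constant on all but at most $s$ segments. Replace it by its minimum on each segment, and call the result $f^\circ$. Then $f^\circ$ is nondecreasing along $X$, and $\|T_i(f^\circ)-T_i(f^\star)\|_1\le4N/s$.

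For a partition $\U$ of $V$, let $f_\U$ be obtained by averaging $f^\circ$ over each class. This is an orthogonal projection, so $\|f_\U\|_2^2\le N$. Start with the partition into the segments and $V\setminus C_0$. While some entry $(h,l)$ of some $T_i(f_\U)$ differs from that of $T_i(f^\circ)$ by more than $N/s^3$, refine $\U$ by the set $B_{i,h}$. This makes the entry exact. By the Cauchy--Schwarz inequality and Pythagoras' theorem, $\|f_\U\|_2^2$ grows by at least $N/s^6$. So the process stops within $s^6$ steps, with $\|T_i(f_\U)-T_i(f^\circ)\|_1\le2N/s$ for all $i$. Round the probability vector of each class to a probability vector of multiples of $1/s^2$, changing each entry by less than $1/s^2$. The result $\tilde f$ satisfies $\|T_i(\tilde f)-T_i(f_\U)\|_1\le N/s$ and equals $f^\circ$ on the segments.

The algorithm tries all sequences of at most $s^6$ buckets, and all such probability vectors for the resulting classes. There are at most $(2n)^{g(\zeta)}$ choices, and one of them is $\tilde f$. If the candidates draw their labels independently from $\tilde f$, then the expectation of $\sum_i\|T_i(f)-T_i(\tilde f)\|_2^2$ is at most $nN$. The method of conditional expectations finds an outcome $f$ meeting this bound. By the Cauchy--Schwarz inequality,
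\[
\sum_i\|T_i(f)-T_i(\tilde f)\|_1\le n\sqrt{s(s+1)N}\le nN/s .
\]
Altogether, $\sum_i\|T_i(f)-T_i(f^\star)\|_1\le8nN/s$. List $V$ by nondecreasing $f$, breaking ties by a fixed extension of $X$. This is a block order, since $f=f^\circ$ on the segments. By Claim~\ref{clm:table}, its excess length is at most $13nN^2/s\le\zeta n(N-1)^2$. We return the shortest block order found over all choices.
\end{proof}

For the rest of the analysis, fix an optimal solution $Y,R_1',\ldots,R_n'$, and name the candidates $1,\ldots,m$ in the order of $Y$. Let $p_i(a)$ be the position of $a$ in $R_i'$, and let $I(a)=\{i\in[n]:a\in C_i\}$. For $0<\varepsilon\le1$ and $0<\alpha\le1$, put
\[
\gamma=\varepsilon/64,\qquad \eta=\varepsilon\alpha^2/2176 .
\]
Call a function $\mu\colon\C\to[m]$ \emph{central} if $\mu(a)=a$ for $a\in C_0$, and if for $a\notin C_0$ each of the inequalities $p_i(a)\le\mu(a)$ and $p_i(a)\ge\mu(a)$ holds for at least $(\frac12-\gamma)|I(a)|$ indices $i\in I(a)$. Thus $\mu(a)$ is an approximate median of the positions of $a$ in the ballots that originally rank it. Let $M_t=\{a:\mu(a)\le t\}$.

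The next lemma is the main step. It forces some of the sets $M_t$ to be prefixes. We use few enough of them to keep the score nearly optimal, and enough of them to make the error of Lemma~\ref{lem:block} affordable.

\begin{lemma}\label{lem:cuts}
Let the instance be $\alpha$-dense, and let $\mu$ be central. There are integers $0=t_0<\dots<t_J=m$ and an extension $Y'$ of $X$, having every $M_{t_j}$ as a prefix, such that
\[
\score(Y')\le\Bigl(1+\frac\varepsilon2\Bigr)\opt
\qquad\text{and}\qquad
\sum_{j\colon V_j\ne\emptyset}(|V_j|-1)^2\le\frac{36\,\opt}{\eta n},
\]
where $V_j=M_{t_j}\setminus M_{t_{j-1}}$.
\end{lemma}
\begin{proof}
Let $e_i(t)=|Y[t]\sd R_i'[t]|$ and $e(t)=\frac1n\sum_ie_i(t)$. A candidate $a$ belongs to at least $|p_i(a)-a|$ disagreements of $Y$ and $R_i'$. Hence, as in~\cite{dg},
\begin{equation}\label{eq:footrule}
n\sum_te(t)=\sum_i\sum_a|p_i(a)-a|\le2\,\opt .
\end{equation}

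\noindent\textbf{Choosing the cuts.} Given $t_{j-1}<m$, let $t_j$ be the least $t>t_{j-1}$ with $e(t)\le\eta(t-t_{j-1})$. It exists because $e(m)=0$. Put $N_j=t_j-t_{j-1}$ and $E_j=\sum_{t_{j-1}<t\le t_j}e(t)$. The minimality of $t_j$ gives $E_j\ge\eta\binom{N_j}2$. If $N_j\ge2$, then $e(t_j)^2\le\eta^2N_j^2\le4\eta E_j$. If $N_j=1$, then $e(t_j)^2\le\eta E_j$. By~\eqref{eq:footrule},
\begin{equation}\label{eq:cuts}
\sum_je(t_j)^2\le\frac{8\eta\,\opt}{n}
\qquad\text{and}\qquad
\sum_j(N_j-1)^2\le\frac{4\,\opt}{\eta n}.
\end{equation}

Let $Z_j=M_{t_j}\sd Y[t_j]$ and $z_j=|Z_j|$. By centrality and density, each member of $Z_j$ lies in $Y[t_j]\sd R_i'[t_j]$ for at least $\alpha n/4$ indices $i$. Therefore
\begin{equation}\label{eq:z}
z_j\le4e(t_j)/\alpha .
\end{equation}
In particular, $z_0=0$, and $z_j\le4\eta N_j/\alpha<N_j$ for $j\ge1$. Since $|V_j|\le N_j+z_{j-1}+z_j$, we get $|V_j|-1\le2(N_j-1)+(N_{j-1}-1)$, where $N_0=1$. The second inequality of the lemma now follows from~\eqref{eq:cuts} and the triangle inequality for the Euclidean norm.

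\smallskip\noindent\textbf{Constructing $Y'$.} Consider a candidate $a$ with $t_{j-1}<\mu(a)\le t_j$. Put $x(a)=t_{j-1}+\frac12$ if $a\le t_{j-1}$, and $x(a)=t_j+\frac12$ if $a>t_j$. In these two cases, we call $a$ a \emph{mover}. Otherwise, put $x(a)=a$. Let $Y'$ sort the candidates by $x$, breaking ties first by $\mu$ and then by $Y$. Every $M_{t_j}$ is a prefix of $Y'$. No member of $C_0$ is a mover, so $Y'$ extends $X$.

The \emph{route} of a mover $a$ is the closed interval between $a$ and $x(a)$. The set $Z_j$ consists exactly of the movers whose routes contain $t_j+\frac12$. In particular, at most $z_j$ movers stop at that point.

\begin{clm}\label{clm:move}
For every ballot $R_i$,
\[
d(Y',R_i)-d(Y,R_i)\le\sum_{a\in C_i}\bigl(|p_i(a)-x(a)|-|p_i(a)-a|\bigr)+\sum_j\bigl(z_je_i(t_j)+4z_j^2\bigr).
\]
\end{clm}
\begin{proof}
We first move only the movers in $C_i$, and keep $R_i'$ fixed. Suppose that one such mover $a$, with $x(a)=t_j+\frac12$, is moved alone. Before the move, it belongs to at least $|p_i(a)-a|$ disagreements. Afterwards, their number is
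\[
\bigl|(Y[t_j]\sd R_i'[p_i(a)])\setminus\{a\}\bigr|
\le e_i(t_j)+\bigl|(R_i'[t_j]\sd R_i'[p_i(a)])\setminus\{a\}\bigr|
\le e_i(t_j)+|p_i(a)-x(a)| .
\]
When these candidates move simultaneously, the change in distance is the sum of the individual changes, except for pairs of movers whose routes intersect. Each such pair causes an error of at most $2$. Every route contains a point $t_j+\frac12$. So two intersecting routes either share such a point or contain two consecutive ones. The number of exceptional pairs is thus at most $\sum_j\binom{z_j}2+\sum_jz_{j-1}z_j\le\frac32\sum_jz_j^2$, and the total error is at most $3\sum_jz_j^2$.

We now move the remaining movers and apply Observation~\ref{obs:move}. If $x(a)=t_j+\frac12$, then the set of predecessors of $a$ in $Y'$ differs from $Y[t_j]$ only inside $Z_j$. Also, $\delta_{R_i}(Y[t_j])\le e_i(t_j)$, because $R_i'[t_j]\cap C_i$ is a prefix of $R_i$. So moving $a$ costs at most $e_i(t_j)+z_j$. Adding the two stages proves the claim.
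\end{proof}

We sum Claim~\ref{clm:move} over $i$. For a mover $a$, the point $x(a)$ lies between $a$ and $\mu(a)$. Let $D=|x(a)-a|$. By centrality, at least $(\frac12-\gamma)|I(a)|$ of the positions $p_i(a)$, $i\in I(a)$, lie beyond $x(a)$. The move reduces the distance to each of these by $D$, and increases the distance to each of the others by at most $D$. Hence
\[
\sum_{i\in I(a)}\bigl(|p_i(a)-x(a)|-|p_i(a)-a|\bigr)\le2\gamma|I(a)|D\le8\gamma\sum_{i\in I(a)}|p_i(a)-a| .
\]
Together with~\eqref{eq:footrule}, \eqref{eq:cuts}, and~\eqref{eq:z}, this gives
\[
\score(Y')-\opt\le16\gamma\,\opt+\frac{68n}{\alpha^2}\sum_je(t_j)^2
\le\Bigl(16\gamma+\frac{544\eta}{\alpha^2}\Bigr)\opt=\frac\varepsilon2\,\opt .\qedhere
\]
\end{proof}

The function $\mu$ depends on the unknown optimum. However, for a suitable $\mu$, each set $M_t$ has a short description in terms of the input.

\begin{theorem}\label{thm:ptas}
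Let $0<\varepsilon\le1$. For any partial target, a solution of \ptks{} with total distance at most $(1+\varepsilon)\opt$ can be found deterministically
\begin{enumerate}
\item in time $g(n,\varepsilon)\,m^{2n+\mathcal O(1)}$ for arbitrary partial ballots, where $g$ is a computable function;
\item in polynomial time, for fixed $\varepsilon$, if all ballots are complete;
\item in time $(mn)^{\mathcal O(\log m)}$, for fixed $\varepsilon$ and $\alpha>0$, if the instance is $\alpha$-dense.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case the instance is $\frac1n$-dense, and in the second it is $1$-dense. Suppose that we have a family $\F$ of admissible sets that contains $M_0,\ldots,M_m$ for some central $\mu$. For every pair $A\subsetneq A'$ in $\F$, run Lemma~\ref{lem:block} with $\zeta=\varepsilon\eta/72$, and create an arc with the length of the returned order. Concatenate the orders along a shortest path from $\emptyset$ to $\C$. This gives an extension of $X$. By Lemma~\ref{lem:prefix}, its score is the length of the path, and we can compute the corresponding extensions of the ballots. The path through the sets $M_{t_j}$ of Lemma~\ref{lem:cuts} has length at most
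\[
\score(Y')+\zeta n\cdot\frac{36\,\opt}{\eta n}\le(1+\varepsilon)\opt .
\]
The running time is $|\F|^2(2n)^{g(\zeta)}m^{\mathcal O(1)}$. It remains to construct $\F$.

Let $Q$ be a multiset of ballot indices that meets $I(a)$ for every $a\notin C_0$. For such an $a$, let $\mu_Q(a)$ be the least $t$ such that at least half of the members of $Q$ in $I(a)$ satisfy $p_i(a)\le t$. For $a\in C_0$, let $\mu_Q(a)=a$. With $y_0=|Y[t]\cap C_0|$ and $y_i=|R_i'[t]\cap C_i|$, the set $M_t$ of $\mu_Q$ is
\begin{equation}\label{eq:majority}
X[y_0]\cup\{a\notin C_0: a\in R_i[y_i]\text{ for at least half of the members $i$ of $Q$ in $I(a)$}\}.
\end{equation}
This set is admissible, and it is determined by the input, $Q$, and the numbers $y_i$.

In the first two cases, take $Q=[n]$, for which $\mu_Q$ is central. Trying all values of $y_0,\ldots,y_n$ gives $|\F|\le(m+1)^{n+1}$. If the ballots are complete, then $y_1=\dots=y_n=t$, so $(m+1)^2$ sets suffice.

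In the third case, let $Q$ consist of $q=\lceil\ln(4m)/(2\gamma^2\alpha^2)\rceil$ independent uniform indices. For $a\notin C_0$, let $H^-(a)$ be the largest set of the form $\{i\in I(a):p_i(a)\le t\}$ with fewer than $(\frac12-\gamma)|I(a)|$ members. Define $H^+(a)$ in the same way with $p_i(a)\ge t$. For either set $H$, the variable $\ind{i\in I(a)}-2\cdot\ind{i\in H}$ lies in $[-1,1]$ and has mean at least $2\gamma\alpha$. By Hoeffding's inequality, its sum over $Q$ is nonpositive with probability at most $\exp(-2q\gamma^2\alpha^2)\le1/(4m)$. So some $Q$ makes all these sums positive. This $Q$ meets each $I(a)$, and fewer than half of its members in $I(a)$ lie in $H^-(a)$, and likewise in $H^+(a)$. Hence $\mu_Q$ is central. Let $\F$ consist of the sets~\eqref{eq:majority} for all multisets $Q$ of size $q$ and all values of the $y_i$. Then $|\F|\le n^q(m+1)^{q+1}$.
\end{proof}

Since $\opt$ is an integer of size at most $nm^2$, Theorem~\ref{thm:hard} rules out a fully polynomial scheme for any fixed $n\ge2$, unless ${\sf P}={\sf NP}$. We finish by showing that some restriction on the ballots is needed. \textsc{Minimum Linear Arrangement} asks for an ordering of the vertices of a graph that minimizes the total length of the edges.

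\begin{theorem}\label{thm:mla}
With an empty target and ballots that rank two candidates each, \ptks{} contains \textsc{Minimum Linear Arrangement}, with the same objective values. Hence it has no PTAS unless, for every $\rho>0$, \textsc{Sat} instances of size $N$ can be decided in randomized time $2^{N^\rho}$.
\end{theorem}
\begin{proof}
Let the candidates be the vertices. For every edge $ab$, take the ballots $a\prec b$ and $b\prec a$. Suppose that $Y$ puts $a$ and $b$ at positions $D$ apart. By Lemma~\ref{lem:prefix}, the ballot that agrees with $Y$ has distance $0$. The other pays $1$ for the pair and $1$ for each of the $D-1$ candidates between them. So $\score(Y)$ is the total edge length. Amb\"uhl, Mastrolilli, and Svensson~\cite{ams} proved that a PTAS for \textsc{Minimum Linear Arrangement} has the stated consequence.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We studied the completion of partial ballots together with a partial target. The problem is polynomial for one ballot and {\sf NP}-complete from two ballots on, and it has a PTAS for every fixed number of ballots. The main question we leave open is whether the quasi-polynomial scheme for $\alpha$-dense instances can be made polynomial. Our proof samples logarithmically many ballots and guesses a prefix of each. It would also be interesting to know whether the exponent of $m$ in the first part of Theorem~\ref{thm:ptas} can be made independent of $n$.

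\end{document}
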